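# Planning with repeated private introductions of agents is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Lodaya and Khemani (2022) extended dynamic epistemic logic with actions that add and delete agents, and used them to model a story of deception. We ask whether a planner can find such stories. For ordinary actions with propositional preconditions and postconditions, plan existence is decidable. We show that under sum-product update it is undecidable already for *private introductions*. These are two-event frames with no preconditions or postconditions, in which an agent inherits the beliefs of an audience.

There is a single finite set of introductions for which it is undecidable, given a finite initial model, whether some sequence of them makes a fixed agent believe a fixed fluent. An agent may be introduced many times, and starts afresh each time. Undecidability also holds for a fixed negation-free possibility goal, and for a fixed nested belief goal when all the introductions are lies.

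Planning becomes decidable without inheritance (for frames with no preconditions and transitive undeleted observability), and without transitive closure (for propositional preconditions). For goals of modal depth one, it is also decidable when all actions are introductions that let the newcomer keep its old possibilities.

> *Yesterday, upon the stair, I met a man who wasn't there.* Hughes Mearns, *Antigonish*

## 1 Introduction

In epistemic planning one is given a Kripke model, a finite set of actions and a goal formula, and looks for a sequence of actions after which the goal holds (Bolander & Andersen, 2011). For the product update of Baltag, Moss and Solecki (1998), the boundary of decidability in terms of modal depth is now known. The problem is decidable when preconditions and postconditions are propositional (Yu, Wen & Liu, 2013). It is undecidable with preconditions of modal depth one, even without postconditions (Achilleos, 2026).

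Singh et al. (2022) proposed actions that change the cast of agents. A warden arrives in a dormitory, a resident leaves unnoticed, a mouse invents a gruffalo to frighten a fox. Their *sum-product update* gives a new agent beliefs in two ways. Some are *ascribed* by the action, and the rest are *inherited* by default from those who observe the arrival. They verify a given story step by step. The mouse has the harder task of thinking the story up.

One would expect this task to be solvable when the actions have no preconditions and change no facts. We show that it is not, even for the simplest private action of the framework. In a *private introduction*, one agent is added in front of an audience, and everyone else believes that nothing has happened. A plan may introduce the same agent to several audiences, as happens to the gruffalo. In the eyes of each audience, the agent starts with inherited beliefs and has no past.

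Our main result, Theorem 1, is that every recursively enumerable set reduces to plan existence over one fixed finite set of private introductions, with the goal "agent $a$ believes $p$". Only the initial model varies. Its agents have consistent and fully introspective beliefs, and there is one fluent. Corollary 2 transfers the result to a mouse who merely lies about introductions. Theorem 3 proves it for a fixed goal that only asks for certain things to be considered possible.

The proofs rest on the observation that an introduction rewrites chains of nested beliefs, and does so only up to the first agent in the chain who missed it. Oblivious agents can therefore protect the contents of a stack. The main difficulty is control. Every action is always executable, so nothing but the goal can keep a plan in order.

Theorem 4 locates the source of the undecidability. Our reduction uses inheritance, transitive closure, privacy, and the newcomer's loss of its past. Removing any one of them from the setting of Theorem 1 gives a decidable problem.

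Section 2 recalls the definitions. Section 3 relates introductions to word rewriting, and Section 4 builds counters from them. Section 5 contains the theorems. Section 6 compares them with earlier work.

## 2 Background

Let $A$ be a finite set of agents. A Kripke model $M=(S,\{R_i\mid i\in A\},I)$ has a set of worlds, a transitive relation for each agent and an interpretation of the fluents. An agent who does not yet exist has the empty relation. For $G\subseteq A$, put $R_G=\bigcup_{j\in G}R_j$.

The language EL is built from fluents by Boolean connectives and modalities $P_i$. The formula $P_i\phi$ holds at $s$ if $\phi$ holds at some $R_i$-successor of $s$, and $B_i\phi$ abbreviates $\neg P_i\neg\phi$. For a word $x=i_1\cdots i_k\in A^*$ we write $P_x$ for $P_{i_1}\cdots P_{i_k}$ and $R_x$ for the corresponding composite relation. The empty word gives the identity.

The next two definitions restate Definitions 6–8 of Singh et al. (2022).

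**Definition 1** (Agent-update frame). A frame $U$ has a finite set $E$ of events and, for each agent $i$, three relations $O_i,O_i^+,O_i^-$ on $E$. Each event $u$ has a precondition $pre(u)$ in EL, and a postcondition that sets some fluents to true or false. We say that $u$ *adds* $i$ if $u$ has an $O_i^+$-successor and no $O_i^-$-successor. The set $Obs(u)$ of *observers* consists of those $j$ for which $u$ is the one and only $O_j$-successor of $u$.

**Definition 2** (Sum-product update). The worlds of $M*U$ are the pairs $(s,u)$ with $M,s\models pre(u)$. Fluents are as at $s$, except where the postcondition of $u$ sets them. The relation of agent $i$ is the transitive closure of the following arrows.

- *Unforgotten:* $(s,u)\to(t,v)$ if $sR_it$ and $(u,v)\in O_i\setminus O_i^-$.
- *Ascribed:* $(s,u)\to(s,v)$ if $u$ adds $i$ and $uO_i^+v$.
- *Inherited:* $(s,u)\to(t,u)$ if $u$ adds $i$ and $sR_{Obs(u)}t$.

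**Definition 3** (Plan). An *action* is a pointed frame $(U,u)$. It is executable at $(M,s)$ if $pre(u)$ holds there, and it leads to $(M*U,(s,u))$. A *repertoire* is a finite set of actions. Given a finite pointed model, a repertoire and a goal in EL, a *plan* is a finite executable sequence of actions from the repertoire, with repetitions allowed, after which the goal holds. *Plan existence* asks whether there is one.

## 3 Private introductions

**Definition 4** (Private introduction). Let $G\subseteq A$ and $i\in A\setminus G$. The *introduction* $(i,G)$, with *newcomer* $i$ and *audience* $G$, has a designated event $u$ and one other event $v$. Both have precondition $\top$ and change no fluent. Its only arrows are
$$uO_i^+u,\qquad uO_ju\ \ (j\in G),\qquad uO_jv\ \ (j\notin G\cup\{i\}),\qquad vO_jv\ \ (j\in A).$$

Here $Obs(u)=G$, and every $O_j$ is transitive. So in the updated model the worlds $(s,v)$ form a copy of $M$ that no arrow leaves. The successors of $(s,u)$ are:

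- for $j\in G$, the worlds $(t,u)$ with $sR_jt$;
- for $j\notin G\cup\{i\}$, the worlds $(t,v)$ with $sR_jt$;
- for $i$, the worlds $(t,u)$ with $sR_G^*t$, where $*$ is reflexive transitive closure.

### 3.1 Examples

**Example 1.** Tom's arrival in one hall of a dormitory (Singh et al., 2022, Example 3) is an introduction. Its audience consists of that hall, the warden and the guard. If the newcomer already has arrows, Definition 4 amounts to privately deleting it for $G$ and then privately adding it for $G$. Those outside the audience keep their old picture of it.

**Example 2.** Let $sR_jt$ and $tR_kt'$ be the only arrows between three worlds, with $p$ true only at $t'$. After $(i,\{j,k\})$ the formula $P_ip$ holds at $(s,u)$, although $p\vee P_jp\vee P_kp$ was false at $s$.

**Remark.** Example 2 refutes reduction axiom 9 of Singh et al. (2022), which does not take the transitive closure into account. We follow their semantics and do not rely on their theorems. The semantics without closure is treated in Theorem 4(b).

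### 3.2 Introductions as rewriting

From now on agents also serve as letters.

**Definition 5** (Rewriting). For $e=(i,G)$, the *exposed prefix* of a word $x$ is its longest prefix over $G\cup\{i\}$. We write $x\Rightarrow_e y$ if $y$ results from replacing every occurrence of $i$ in the exposed prefix, independently, by a word in $G^*$. A *script* is a sequence $\pi=e_1\cdots e_l$ of introductions, and $\Rightarrow_\pi$ applies them from left to right. To *perform* $\pi$ is to execute its actions in the opposite order, $e_l$ first and $e_1$ last.

For example, $(i,\{j\})$ rewrites $j\,i\,k\,i$ to the words of $j^+k\,i$. The second $i$ is seen through the eyes of $k$, who missed the introduction.

We use three immediate facts.

1. Every word has some rewriting, so any derivation can be continued.
2. A letter that is never a newcomer is never removed. If it is the first letter, it stays first.
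3. Repeating an introduction immediately changes nothing, since the exposed prefix no longer contains the newcomer.

**Lemma 1** (Regression). *Let $\psi$ be propositional. After $\pi$ is performed at $(M,s)$, the formula $P_x\psi$ holds if and only if $M,s\models P_y\psi$ for some $y$ with $x\Rightarrow_\pi y$.*

*Proof.* By induction it suffices to treat one introduction $(i,G)$. A path from $(s,u)$ labelled $x$ stays among the $u$-worlds while it reads the exposed prefix. There a letter $j\in G$ follows $R_j$, and the letter $i$ follows $R_w$ for an arbitrary $w\in G^*$. The next letter, if there is one, follows its own relation into the $v$-worlds. All remaining letters then follow their own relations. So the first components of the possible endpoints are exactly the $t$ with $sR_yt$ for some rewriting $y$ of $x$. Fluents are unchanged. ∎

Call a language $L$ *stutter-invariant* if $xccy\in L\iff xcy\in L$ for all words $x,y$ and letters $c$.

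**Lemma 2** (Initial models). *From stutter-invariant regular languages $L_1,\dots,L_k\subseteq A^*$ one can compute a finite pointed model $(M,s)$, with serial, transitive and Euclidean relations, such that $M,s\models P_xp_l$ if and only if $x\in L_l$.*

*Proof.* Take the product of the minimal complete deterministic automata. Let $s$ be its initial state, let $R_c$ be the transition function of $c$, and make $p_l$ true where the $l$th automaton accepts. By minimality and stutter-invariance, $cc$ and $c$ have the same transition function. The graph of an idempotent function is serial, transitive and Euclidean. ∎

### 3.3 Monitors

A *monitor* is an agent $m$ who is never a newcomer. It *hears* the introductions whose audience contains it. Given a script $\pi$, an *alphabet* for $m$ is a set $\Sigma\subseteq A\setminus\{m\}$ containing the newcomer of every introduction in $\pi$ that $m$ hears.

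The *local script* $\pi_m$ omits the introductions that $m$ does not hear, and replaces each remaining $(i,G)$ by $(i,G\cap\Sigma)$. Write $\bar x$ for $x$ with all occurrences of $m$ deleted. For $L\subseteq\Sigma^*$, put
$$m[L]=\{mx\mid \bar x\in L\}.$$
If $L$ is regular and stutter-invariant, so is $m[L]$.

**Lemma 3** (Localisation). *The script $\pi$ rewrites $mx$ to some word of $m[L]$ if and only if $\bar x\in\Sigma^*$ and $\pi_m$ rewrites $\bar x$ to some word of $L$.*

*Proof.* The first letter remains $m$, so an unheard introduction has an empty exposed prefix. Hence letters outside $\Sigma\cup\{m\}$ are never removed, and a derivation ending in $m[L]$ never contains one. Since $m$ belongs to every audience that matters, an occurrence of $m$ never cuts an exposed prefix short. Deleting all occurrences of $m$ therefore turns such a derivation into one for $\pi_m$. Conversely, a derivation for $\pi_m$ can be carried out on $mx$, leaving the occurrences of $m$ in place. ∎

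## 4 A counter formalised

### 4.1 Numbers as chains of belief

We use seven agents, $\Gamma=\{g,h,0,1,z,z',\mathit{err}\}$. Let $d_l$ be the digit $l\bmod 2$.

A word *represents* $n$ if it has the form $xy$, where $x\in\{g,0,1\}^*$, $y\in z\{g,z\}^*$, and deleting $g$ from $x$ leaves a word of $d_n^+d_{n-1}^+\cdots d_1^+$. Thus $n$ counts alternating blocks of digits above a bottom marker $z$. A word is *dead* if it contains none of $z,z',\mathit{err}$.

Counter instructions are translated into scripts as follows.

| Instruction | Script |
|---|---|
| $\mathit{inc}_d$ | $(g,\{h,d\})\ \ (h,\{g\})\ \ (z,\{g,0,1\})\ \ (h,\{g,d\})$ |
| $\mathit{dec}_d$ | $(z,\{g,\mathit{err}\})\ \ (d,\{g\})$ |
| $\mathit{zero}$ | $(z,\{g,z'\})\ \ (z,\{g,0,1,\mathit{err}\})\ \ (z',\{g,z\})$ |
| $\mathit{skip}$ | $(h,\{g\})$ |

The *value* after a sequence of instructions is the number of increments minus the number of decrements. The subscript $d$ is always the parity of the larger of the values before and after the instruction. A sequence is *legal* if it never uses $\mathit{dec}$ at value $0$, and uses $\mathit{zero}$ only at value $0$.

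Rewriting can both lose and duplicate letters. The next lemma shows that the counter is nevertheless exact.

**Lemma 4** (Counter). *Let $\pi$ be the script of a sequence of instructions.*

*(a) Suppose the sequence is legal, with final value $n$. Then every word that $\pi$ derives from a word of $\{g,z\}^*$ is dead or represents $n$. From $gz$ it derives some word representing $n$.*

*(b) Suppose the sequence is illegal. Then no word that $\pi$ derives from a word of $\{g,z\}^*$ contains $z$. From $gz$ it derives some word containing $\mathit{err}$.*

*Proof.* The letters $z,z',\mathit{err}$ are produced only from $z$ or $z'$. So dead words stay dead, and a word without $z$ and $z'$ never regains them. A word of $\{g,z\}^*$ is dead or represents $0$.

Let $x$ represent the current value. We show that a legal instruction takes $x$ only to dead words and to words representing the new value. We also show that if $x$ begins with $g$, some result represents the new value and begins with $g$.

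*Increment.* Write $x=g^kw$, where $w$ begins with $z$ or with the digit other than $d$. The first introduction gives $yw$ with $y\in\{h,d\}^*$. The second gives $g^ly'w$, where $y'\in\{h,d\}^*$ is empty or begins with $d$.

If $y'$ contains no $h$, the third introduction exposes the whole word and leaves it dead. Otherwise it changes nothing, because an $h$ precedes every $z$. In that case $y'$ begins with $d$, and the fourth introduction turns $g^ly'$ into a word over $\{g,d\}$ containing $d$. Exactly one block has been added. If $k>0$, one possible derivation is
$$g^kw\Rightarrow hdh\,w\Rightarrow gdh\,w\Rightarrow gdh\,w\Rightarrow gd\,w .$$

*Decrement at a positive value.* The first introduction changes nothing, as a digit precedes every $z$. The second removes exactly the first block of digits. A leading $g$ is kept.

*Test at value zero.* The word lies in $\{g,z\}^*$. It is rewritten into $\{g,z'\}^*$, then left unchanged, then rewritten into $\{g,z\}^*$. One possible result is $x$ itself.

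*Skip* changes nothing. Part (a) follows by induction.

For (b), consider the first illegal instruction. By the above, the word before it is dead or represents the current value, and from $gz$ the second case can be reached. Take such a representing word. For $\mathit{dec}$ at value $0$, the first introduction exposes the whole word. For $\mathit{zero}$ at a positive value, the first introduction changes nothing and the second exposes the whole word. In both cases every $z$ is removed, no $z'$ is present, and $\mathit{err}$ may be produced. Finally, $\mathit{err}$ is never removed. ∎

### 4.2 Machines as graphs

Fix a recursively enumerable set $K\subseteq\mathbb N$. It is the set of inputs on which some counter machine halts (Minsky, 1967). Let a nondeterministic machine start with all counters at zero, guess an input, keep a copy in counter 1, and run that machine on the other counters.

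We view this machine as a finite graph whose edges are instructions. Its vertices can remember the parities of the counters, which determines the subscripts. Using $\mathit{skip}$ we arrange for a single final vertex. Now subdivide each edge according to the table above.

We obtain a graph with vertex set $Q$, an initial vertex $q_{\rm in}$ and a final vertex $q_{\rm out}$. Each edge $f$ carries a counter $\kappa_f$ and one introduction $(j_f,H_f)$ over $\Gamma$. A *complete path* $\rho$ leads from $q_{\rm in}$ to $q_{\rm out}$. The introductions on its edges for counter $\kappa$ form the script $\rho|\kappa$ of a sequence of instructions. Say that $\rho$ *generates* $n$ if all these sequences are legal and the one for counter 1 has final value $n$. Then $n\in K$ if and only if some complete path generates $n$.

## 5 Agent-update planning

### 5.1 Making an agent believe

**Theorem 1** (Undecidability). *For every recursively enumerable set $K$ there are a finite set of agents, an agent $a$ among them, a repertoire of private introductions, and a computable sequence of finite pointed models $(M_n,s_n)$ such that*
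$$n\in K\iff\text{there is a plan for }B_ap\text{ from }(M_n,s_n).$$
*The models $M_n$ have one fluent $p$ and serial, transitive, Euclidean relations. In particular, there is a fixed repertoire of private introductions for which plan existence with goal $B_ap$ is $\Sigma^0_1$-complete.*

We will make $P_x\neg p$ true initially exactly when $x$ belongs to a language $N_n$ of bad words. By Lemma 1, a plan is then a script that cannot rewrite $a$ to a bad word. The repertoire is designed so that a script which fails to trace a computation generating $n$ can be caught by some derivation.

*Proof.* Take the graph of Section 4.2. All agents named below are distinct unless identified explicitly.

**Tokens and moves.** We first describe a finite system of tokens. The main token $T$ has the states
$$\mathcal T=\{\tau_0,\tau_1\}\cup Q\cup\{f^1,f^2\mid f\text{ an edge}\},$$
with initial state $\tau_0$ and final state $q_{\rm out}$. Each edge $f$ has a helper token $F_f$ with states $b,r,j_f$. One more helper $F_0$ has states $b,r$. Every helper has initial state $b$ and final state $r$. Put $\mathcal F=\{b,r\}\cup\Gamma$.

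The moves are listed below. Here $f$ ranges over edges, say from $q$ to $q'$, and in $\mathit{open}_f$ it may also be $0$.

| Move | Token | From | To | Guard |
|---|---|---|---|---|
| $\mathit{wake}$ | $T$ | $\tau_0$ | $\tau_1$ | none |
| $\mathit{open}_f$ | $F_f$ | $b$ | $r$ | $T$ at $\tau_1$ |
| $\mathit{begin}$ | $T$ | $\tau_1$ | $q_{\rm in}$ | none |
| $\mathit{choose}_f$ | $T$ | $q$ | $f^1$ | none |
| $\mathit{load}_f$ | $F_f$ | $r$ | $j_f$ | $T$ at $f^1$ |
| $\mathit{call}_f$ | $T$ | $f^1$ | $f^2$ | $F_f$ at $j_f$ |
| $\mathit{do}_f$ | $F_f$ | $j_f$ | $r$ | $T$ at $f^2$ |
| $\mathit{exit}_f$ | $T$ | $f^2$ | $q'$ | $F_f$ at $r$ |

For a guarded move $e$, let $c_e$ be its "from" state, and write its guard as "$Y_e$ at $\sigma_e$".

**The repertoire.** The agents are $a$, a bystander $o$, the elements of $\mathcal T\cup\mathcal F$, an alarm letter $!_e$ for each guarded move, and the monitors. There is a monitor $m_Y$ for each token, $m_e$ for each guarded move, and $m_\kappa$ for each counter.

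A move $e$ of token $Y$ from $c$ to $c'$ becomes an introduction with newcomer $c$. Its audience consists of:

- $c'$;
- all of $\mathcal F$ if $Y=T$, and all of $\mathcal T$ otherwise;
- $m_Y$, and every $m_{e'}$ with $Y_{e'}=Y$;
- $m_e$ and $!_e$, if $e$ is guarded;
- $H_f$ and $m_{\kappa_f}$, if $e=\mathit{do}_f$;
- $g$, $z$ and every $m_\kappa$, if $e=\mathit{open}_0$.

In no case does the audience contain $c$. The repertoire also contains $\mathit{clear}_e=(c_e,\{m_e,\sigma_e\})$ for each guarded move $e$, and three more introductions:
$$\mathit{start}=(a,\{\tau_0,b\}\cup\text{all monitors}),\qquad \mathit{sweep}_1=(\tau_0,\{b,o\}),\qquad \mathit{sweep}_2=(b,\{o\}).$$

**The initial model.** Give the monitors the following alphabets and bad words over them.

| Monitor | Alphabet | A word is bad if |
|---|---|---|
| $m_Y$ | the states of $Y$ | it contains a non-final state |
| $m_e$ | the states of $Y_e$, with $c_e$ and $!_e$ | it contains $!_e$ |
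| $m_\kappa$ | $\Gamma\cup\{b\}$ | it contains $\mathit{err}$, or $\kappa=1$ and it represents a number other than $n$ |

These are alphabets in the sense of Section 3.3 for every script without $\mathit{start}$. The local scripts can be read off from the audiences.

- $m_Y$ hears only the moves of $Y$. A move from $\sigma$ to $\sigma'$ becomes $(\sigma,\{\sigma'\})$.
- $m_e$ hears the moves of $Y_e$, and such a move becomes $(\sigma,\{\sigma',c_e\})$. It also hears $\mathit{clear}_e$, which becomes $(c_e,\{\sigma_e\})$. Lastly it hears $e$, whose local audience consists of $!_e$ and all states of $Y_e$. Note that $c_e$ is not a state of $Y_e$.
- $m_\kappa$ hears $\mathit{open}_0$ as $(b,\{g,z\})$, and each $\mathit{do}_f$ with $\kappa_f=\kappa$ as $(j_f,H_f)$.

Let $\mathit{Bad}_m$ be the set of bad words for $m$, and put
$$N_n=a^+\cup\bigcup_m m[\mathit{Bad}_m].$$
This language is regular and stutter-invariant, and an automaton for it is computable from $n$. Apply Lemma 2 and complement the fluent, so that $M_n,s_n\models P_x\neg p$ exactly when $x\in N_n$.

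Call a script *safe* if it does not rewrite $a$ to any word of $N_n$. By Lemma 1, performing a script achieves $B_ap$ exactly when the script is safe. It remains to show that a safe script exists if and only if $n\in K$.

**From a computation to a safe script.** Let $\rho$ generate $n$. Take the script consisting of $\mathit{start}$, $\mathit{sweep}_1$, $\mathit{sweep}_2$, $\mathit{wake}$, all the moves $\mathit{open}_f$, then $\mathit{begin}$, and then
$$\mathit{choose}_f\ \ \mathit{load}_f\ \ \mathit{call}_f\ \ \mathit{do}_f\ \ \mathit{exit}_f$$
for each successive edge $f$ of $\rho$. Insert $\mathit{clear}_e$ immediately before every occurrence of a guarded move $e$. Each move finds its token in the "from" state and its guard true, and all tokens end in their final states.

Consider any derivation from $a$. The sweeps turn the part of the word before the first monitor into a power of $o$. If the word is now empty or begins with $o$, it remains so and never enters $N_n$.

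Otherwise it has the form $mx$ for a monitor $m$, and can end in $N_n$ only by ending in $m[\mathit{Bad}_m]$. By Lemma 3, this needs a local derivation of a bad word, starting from a word whose letters lie both in $\{\tau_0,b\}$ and in the alphabet of $m$. There are three cases.

- For $m_Y$, the local word is always a power of the current state of $Y$. It is not bad at the end.
- For $m_e$, the local word always lies in $\{\sigma,c_e\}^*$, where $\sigma$ is the current state of $Y_e$. This is true initially, and a move of $Y_e$ exposes the whole word and preserves the property. When $\mathit{clear}_e$ occurs we have $\sigma=\sigma_e$, so it removes every $c_e$. The move $e$ that follows changes nothing. Hence $!_e$ never appears.
- For $m_\kappa$, the move $\mathit{open}_0$ turns a power of $b$ into a word of $\{g,z\}^*$, and $\rho|\kappa$ follows. By Lemma 4(a), the result is dead or represents the final value of the counter. It is not bad.

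So the script is safe.

**From a safe script to a computation.** A safe script contains $\mathit{start}$, since otherwise it rewrites $a$ to $a\in N_n$. Nothing before the first $\mathit{start}$ changes the word $a$. Later occurrences of $\mathit{start}$ change nothing either, because $a$ is in no audience. Let $\pi$ be the part after the first $\mathit{start}$, with those later occurrences removed.

The first $\mathit{start}$ can produce $m\tau_0$, $mb$ or $m\tau_0b$ for any monitor $m$. So by Lemma 3, no local script $\pi_m$ derives a bad word from $\tau_0$, $b$ or $\tau_0b$, whenever that word is over the alphabet of $m$.

Run the tokens along $\pi$, ignoring guards. A move changes the state of its token if the token is in the "from" state, and otherwise does nothing. Call a guarded move $e$ *armed* at a given time if $c_e=b$ or if $Y_e$ has already changed state.

*Claim 1. Every token ends in its final state.*

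The local script of $m_Y$ rewrites the initial state of $Y$ to its last state, and this one-letter word must not be bad.

*Claim 2. Whenever an armed move occurs in $\pi$, its guard is true.*

Fix $e$, and write $\sigma$ for the current state of $Y_e$. We follow a local derivation for $m_e$ whose word is always $\sigma$ or $\sigma c_e$, and is $\sigma c_e$ whenever $e$ is armed and $\sigma\ne\sigma_e$. Start from $\tau_0b$ if $c_e=b$, and from the initial state of $Y_e$ otherwise. Then proceed as follows.

- When $Y_e$ changes state to $\sigma'$, rewrite the word to $\sigma'c_e$. Other moves of $Y_e$ leave it unchanged.
- When $\mathit{clear}_e$ occurs with $\sigma\ne\sigma_e$, its exposed prefix is empty.
- When $\mathit{clear}_e$ or $e$ occurs with $\sigma=\sigma_e$, or $e$ occurs unarmed, erase $c_e$ if it is present.

In the one remaining case, $e$ occurs armed with $\sigma\ne\sigma_e$. Then $\sigma c_e$ can be rewritten to $\sigma\,!_e$. The alarm letter is never removed, which contradicts safety. This proves Claim 2.

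By Claim 1, $T$ passes through $\tau_0$ and $\tau_1$ to $q_{\rm in}$, and it never returns to the first two states. By Claim 2, every occurrence of an $\mathit{open}$ move finds $T$ at $\tau_1$, and no $\mathit{load}$ or $\mathit{do}$ occurs during that period. By Claim 1, every helper is opened. So when $T$ first reaches $q_{\rm in}$, all helpers are at $r$ and all guarded moves are armed.

Suppose now that $T$ is at a vertex and all helpers are at $r$. No helper move can occur until $T$ goes to $f^1$ for some outgoing edge $f$. While $T$ is at $f^1$, the only helper move that can occur is $\mathit{load}_f$, and $T$ leaves only with $F_f$ at $j_f$. While $T$ is at $f^2$, the only helper move that can occur is $\mathit{do}_f$, and $T$ leaves only with $F_f$ at $r$. Thus $\mathit{do}_f$ occurs at least once, and $T$ reaches the end of $f$ with all helpers at $r$ again. Since $T$ finishes at $q_{\rm out}$, it traces a complete path $\rho$.

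Consider the local script of $m_\kappa$, applied to $b$. Any $\mathit{do}$ moves made while $T$ was at $\tau_0$ precede $\mathit{open}_0$ and leave $b$ unchanged. Then $\mathit{open}_0$ can produce $gz$. Up to immediate repetitions, which change nothing, the rest is $\rho|\kappa$. No bad word can be derived. By Lemma 4(b), the instruction sequence of every counter is legal. By Lemma 4(a), counter 1 has final value $n$. So $\rho$ generates $n$, and $n\in K$.

For the last assertion of the theorem, let $K$ be $\Sigma^0_1$-complete. Plan existence is in $\Sigma^0_1$, because each candidate sequence can be executed and checked. ∎

For that repertoire, the length of a shortest plan has no computable bound in terms of the size of the initial model.

### 5.2 The mouse's problem

No agent has to be really introduced. Add two agents, a fox and a mouse. For an introduction $e=(i,G)$, the *lie about $e$* is the frame of $(i,G\cup\{\mathit{fox}\})$ with a third event $\lambda$, which becomes the designated one. This event has precondition $\top$ and changes no fluent. Its arrows are
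$$\lambda O_{\mathit{fox}}u,\qquad \lambda O_{\mathit{mouse}}\lambda,\qquad \lambda O_jv\ \text{ for every other }j.$$
The fox believes that the introduction takes place, the mouse sees the fox being deceived, and the others notice nothing. This follows the pattern of Example 5 of Singh et al. (2022).

**Corollary 2** (Deception). *There is a fixed repertoire of lies about introductions for which plan existence with goal $B_{\mathit{fox}}B_ap\wedge\neg B_ap$ is undecidable.*

*Proof.* Take the lies about the introductions of Theorem 1, and give the fox and the mouse the identity relation in $M_n$. Since $a\in N_n$, the formula $\neg B_ap$ holds initially. It remains true because $a$ is oblivious of every lie.

After any sequence of lies, the fox's only successor of $(s_n,\lambda,\dots,\lambda)$ is $(s_n,u,\dots,u)$. The worlds without $\lambda$ form a generated submodel, which is the model produced by the introductions $(i,G\cup\{\mathit{fox}\})$. There the fox's relation is the identity at every stage, so $R_{G\cup\{\mathit{fox}\}}^*=R_G^*$. The original agents therefore have exactly the relations produced by the introductions $(i,G)$. So the lies achieve the goal if and only if those introductions achieve $B_ap$. ∎

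### 5.3 Possibility goals

The goal $B_ap$ speaks of all derivations. Undecidability persists when the goal only asks for some derivations to exist.

**Theorem 3** (Possibility goals). *There are a fixed repertoire of private introductions and a fixed goal for which plan existence is $\Sigma^0_1$-complete over finite initial models with serial, transitive, Euclidean relations. The goal has modal depth three and is built from fluents using only $\wedge$, $\vee$ and the modalities $P_i$.*

*Proof.* Take the graph of Section 4.2 for a $\Sigma^0_1$-complete set $K$. This time we control the script in the manner of a sliding-block puzzle with one hole.

The agents are $Q\cup\Gamma$, letters $f^0,f^1,f^2$ and a monitor $m_f$ for each edge $f$, and a monitor $m_\kappa$ for each counter. Each edge $f$ from $q$ to $q'$ contributes five introductions.

| Name | Newcomer | Audience, without monitors | Heard by |
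|---|---|---|---|
| $\mathit{enter}_f$ | $f^0$ | $\{q\}$ | all edge monitors |
| $\mathit{do}_f$ | $j_f$ | $H_f\cup\{f^0\}$ | $m_f$ and $m_{\kappa_f}$ |
| $\mathit{done}_f$ | $f^1$ | $\{j_f\}$ | $m_f$ |
| $\mathit{pass}_f$ | $f^2$ | $\{f^0\}$ | all edge monitors except $m_f$ |
| $\mathit{leave}_f$ | $q'$ | $\{f^1,f^2\}$ | all edge monitors |

The alphabet of $m_\kappa$ is $\Gamma$. The alphabet $\Sigma_f$ of $m_f$ consists of $Q$, the letters $f^0,j_f,f^1$, and the letters $k^0,k^2$ for all edges $k\neq f$.

Use Lemma 2 to build an initial model with the following fluents.

- $p_{f,c}$ corresponds to $m_f[c^+]$, for each $c\in\Sigma_f$.
- $p_\kappa$ corresponds to $m_\kappa[L_\kappa]$. Here $L_1$ is the set of words representing $n$, and every other $L_\kappa$ is the set of words over $\Gamma$ containing $z$.

The goal, which does not depend on $n$, is
$$\bigwedge_f\ \bigwedge_{c'\in\Sigma_f\setminus\{q_{\rm out}\}}\ \bigvee_{c\in\Sigma_f\setminus\{q_{\rm in}\}}P_{m_f}P_c\,p_{f,c'}\quad\wedge\quad\bigwedge_\kappa P_{m_\kappa}P_gP_z\,p_\kappa .$$

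Every local introduction of $m_f$ has the form $(i,\{j\})$. Associate with it the map on $\Sigma_f$ that sends $i$ to $j$ and fixes the other letters. Let $\theta_f$ be the composite of these maps along a script. From a letter $c$, the local script derives only powers of $\theta_f(c)$, and it does derive $\theta_f(c)$. By Lemmas 1 and 3, the first half of the goal therefore says that
$$\theta_f(\Sigma_f\setminus\{q_{\rm in}\})\supseteq\Sigma_f\setminus\{q_{\rm out}\}\quad\text{for every }f.$$

An image cannot grow in size. So this condition requires the image to miss exactly one letter at every stage, which we call the *hole* of $m_f$. A step $(i,\{j\})$ preserves the size if and only if the hole is $i$ or $j$, and afterwards the hole is $i$. Call an introduction *permitted* if it preserves the size for every edge monitor that hears it. All holes start at $q_{\rm in}$. The first half of the goal holds exactly when every step is permitted and all holes end at $q_{\rm out}$.

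Suppose all holes are at a vertex $q$. No $\mathit{do}$ step is permitted. The only permitted steps that move a hole are the $\mathit{enter}_f$ for edges leaving $q$, and such a step puts all holes at $f^0$.

From then until $\mathit{leave}_f$, the hole of $m_f$ stays in $\{f^0,j_f,f^1\}$ and the other holes stay in $\{f^0,f^2\}$. Indeed, for an edge $k\neq f$, the monitor $m_f$ forbids $\mathit{enter}_k$, $\mathit{pass}_k$ and $\mathit{leave}_k$, and the monitor $m_k$ forbids $\mathit{do}_k$ and $\mathit{done}_k$. The step $\mathit{leave}_f$ needs the hole of $m_f$ to be at $f^1$, which requires an intervening $\mathit{do}_f$. It then puts all holes at the end vertex of $f$.

Thus the first half of the goal forces the $\mathit{do}$ steps to follow a complete path $\rho$, up to immediate repetitions. Conversely, any complete path gives a script satisfying the first half: list the five introductions of each edge in the order of the table. In both cases the local script of $m_\kappa$ is $\rho|\kappa$, up to immediate repetitions. By Lemmas 1, 3 and 4, the second half of the goal then holds if and only if $\rho$ generates $n$. ∎

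### 5.4 Decidability

A *cumulative introduction* is the frame of Definition 4 with $i\in G$. It has the arrow $uO_iu$, so the newcomer keeps its old possibilities, as in Example 2 of Singh et al. (2022).

**Theorem 4** (Decidable cases). *Plan existence is decidable in each of the following cases. The goal is any EL formula, except in (d).*

*(a) No inheritance: inherited arrows are omitted from Definition 2, all preconditions are $\top$, and every relation $O_i\setminus O_i^-$ is transitive. Ascription and postconditions are unrestricted.*

*(b) No closure: the transitive closure is omitted from Definition 2, and preconditions are propositional.*

*(c) No privacy: every frame has a single event.*

*(d) No forgetting: all actions are cumulative introductions, and the goal has modal depth at most one.*

*Proof.* Write $\langle U,u\rangle\phi$ for "$(U,u)$ is executable and $\phi$ holds afterwards". For (a) and (b) we find a finite set of formulas that contains the goal and is effectively closed, up to equivalence, under $\phi\mapsto\langle U,u\rangle\phi$. One can then compute all iterated regressions of the goal through the repertoire, and test whether one of them holds initially.

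Fix $\beta\ge1$. Let $\Phi_0$ consist of the Boolean combinations of the fluents in the instance. Let $\Phi_{d+1}$ consist of the Boolean combinations of these fluents and of formulas $P_i^k\psi$, with $\psi\in\Phi_d$ and $1\le k\le\beta$. Then $\Phi_d\subseteq\Phi_{d+1}$, and each $\Phi_d$ is finite once Boolean combinations are put in normal form. The goal lies in some $\Phi_d$. We prove closure by induction on $d$, for all events of the given frames. Only the modal case needs an argument.

(a) Let $\beta$ be twice the largest number of events in a frame. Fix a frame and an agent $i$. Form a graph on $E$, with a *solid* edge for each pair in $O_i\setminus O_i^-$, and a *dashed* edge for each pair $uO_i^+v$ where $u$ adds $i$. Let $\Lambda(k,u,w)$ be the set of numbers of solid edges on walks of length at least $k$ from $u$ to $w$. For $k\geq 1$, Definition 2 gives
$$\langle U,u\rangle P_i^k\psi\iff\bigvee_{w\in E}\ \bigvee_{l\in\Lambda(k,u,w)}P_i^l\langle U,w\rangle\psi .$$
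By transitivity, $P_i^{l+1}\chi$ implies $P_i^l\chi$ for $l\ge1$. So only $l=0$ and the least positive $l\in\Lambda(k,u,w)$ matter.

We claim that if $k\le\beta$, this least positive $l$ is at most $\beta$. Suppose not, and take a walk witnessing $l>\beta$. If two solid edges are consecutive, merge them by transitivity. The new walk has $l-1\ge\beta\ge k$ solid edges, which contradicts minimality.

Otherwise, two of the first $|E|+1$ solid edges start at the same event. Cut out the part of the walk between their starting points. This leaves $l'$ solid edges, with $\beta/2<l'<l$, and still no two are consecutive. So the walk has length at least $2l'-1\ge\beta\ge k$, again contradicting minimality.

The disjunction can therefore be restricted to $l\le\beta$. These members of $\Lambda(k,u,w)$ are found by a finite search, counting length up to $k$ and solid edges up to $\beta$. Closure follows.

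(b) Take $\beta=1$. On all models, transitive or not, $\langle U,u\rangle P_i\psi$ is equivalent to $pre(u)$ conjoined with the disjunction of the following formulas:

- $P_i\langle U,v\rangle\psi$ for $(u,v)\in O_i\setminus O_i^-$;
- if $u$ adds $i$, also $\langle U,v\rangle\psi$ for $uO_i^+v$, and $P_j\langle U,u\rangle\psi$ for $j\in Obs(u)$.

These are the reduction axioms of Singh et al. (2022). With propositional preconditions they do not increase modal depth, so closure follows.

(c) An update with one event does not increase the number of worlds. Over the agents and fluents of the instance, only finitely many pointed models are reachable up to isomorphism. They can be searched exhaustively.

(d) Definition 5 and Lemma 1 apply unchanged when $i\in G$. The goal is a Boolean combination of fluents, which never change, and formulas $P_j\psi$ with $\psi$ propositional. It suffices to construct a finite automaton for the scripts achieving one such $P_j\psi$.

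Let $L=\{y\mid M,s\models P_y\psi\}$, and suppose $j\Rightarrow_\pi y$ with $y\in L$. We show that $\pi$ has a derivation from $j$ into $L$ using only words of length at most $|S|$. If $y$ is empty, then $j$ is the newcomer of some step, and we erase it at the first such step.

Otherwise, remove loops from a path in $M$ witnessing $y\in L$. This gives a nonempty scattered subword $y'\in L$ of length at most $|S|$. In every word of the derivation, keep only the letters from which the letters of $y'$ descend. The resulting words have length at most $|S|$, and the first is $j$.

They still form a derivation. A kept letter that was exposed remains exposed, and if it was rewritten, it is now replaced by a subword of its former replacement. An occurrence of the newcomer that has become exposed can be replaced by itself, since $i\in G$.

So the words of length at most $|S|$ are the states of the required automaton, with initial state $j$ and accepting states those in $L$. ∎

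## 6 Related work and discussion

The framework is that of Singh et al. (2022). Its sequel (Singh et al., 2023) treats further kinds of deception and discusses a planning-oriented approach. To our knowledge, the decidability of plan existence for agent updates had not been settled.

For product update, Bolander and Andersen (2011) proved undecidability, and Aucher and Bolander (2013) removed postconditions by simulating counter machines. Charrier, Maubert and Schwarzentruber (2016) reduced the modal depth of preconditions to two, and Achilleos (2026) reduced it to one. Those results need very few agents, but their actions inspect the model through modal preconditions. Our actions inspect nothing, and we use a large fixed number of agents.

With propositional conditions, planning under product update is decidable (Yu et al., 2013; Aucher, Maubert & Pinchinat, 2014). For private announcements of propositional facts, whose frames have the same two-event shape as ours, it is NP-complete (Bolander, Jensen & Schwarzentruber, 2015). Theorem 4(b) adapts the bounded-depth argument of Yu et al., and Theorem 4(c) is the usual finiteness argument for public actions.

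Common knowledge is a known source of undecidability, in model checking with perfect recall (van der Meyden & Shilov, 1999) and in satisfiability with iterated announcements (Miller & Moss, 2005). Our goals contain no common knowledge. It enters only through the newcomer's inherited beliefs. Actions that redefine one agent's relation from those of others are studied by Girard, Seligman and Liu (2012) and by Baltag and Smets (2020).

Lemma 1 is in the spirit of the program transformations of van Benthem, van Eijck and Kooi (2006). Accepting a computation when no error can be found in it is a classical device (Hartmanis, 1967). What is new in our proofs is the exact counter made of introductions, and the two ways of imposing finite control on actions that are always executable.

### 6.1 Discussion

Of the two sources of a new agent's beliefs, inheritance looks the more innocent, since it was offered as a default for filling in routine beliefs. Theorems 1 and 4(a) show that, for transitive frames without preconditions, it is the one that makes planning undecidable.

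Our reductions use a prescribed repertoire and introduce the same agents repeatedly. Repetition cannot be avoided: a finite repertoire of introductions allows only finitely many sequences that introduce each agent at most once.

Several cases remain open. We do not know whether planning with private introductions is decidable when all introductions over $A$ are available, when the initial relations are equivalences, or when the goal is a single formula $P_ap$. Nor do we know whether Theorem 4(d) extends to nested beliefs, or how few agents suffice for Theorem 1.
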